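# A sharp discriminability threshold for content quality in an attention economy model with noisy audiences

Claude

*Autonomous unpublished manuscript*

## Abstract

Costly content is produced only if audiences seek it out, and they seek it out only if they can tell it from the rest. We determine how well they must be able to do so in the replicator model of Chujyo et al., with identical providers and identical consumers. We replace its two perfectly observed quality levels by any finite number of levels, observed through noisy cues with monotone likelihood ratios. The answer compares the attention capacity $\sigma$, the fraction of items a consumer views, with a recognition rate $\rho$ determined by the cues.

Under payment per view, if $\sigma\ge\rho$, quality and selective attention vanish from almost every initial state, for all rewards, production costs and positive search costs. If $\sigma<\rho$, suitable rewards and production costs support a stable high-quality equilibrium when search is cheap enough. For logistic noise we find the exact critical search cost, for any number of levels. Paying only for views above a threshold restores a stable high-quality equilibrium whenever search is strictly profitable in some state. The method also shows that replicator learning by sellers and buyers converges to the monopoly price from almost every initial state in a finite-price Burdett–Judd market where buyers sample one or two sellers.

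**Keywords:** Attention economy · Signal detection · Replicator dynamics · Volume expansion

## Introduction

Online platforms pay for views, while audiences value quality. The two are linked only because some users take the trouble to choose what they view. That effort is worthwhile only while items differ in quality, so successful selection can remove its own motive. The same tension is familiar from markets with costly information [1, 2, 3].

Chujyo, Okada, Yamamoto, Lim and Toriumi [4] made this feedback into an evolutionary game and asked when high-quality content can last. In their model, $m$ providers choose between two quality levels whose benefits differ by $b$. Consumers view a fraction $\sigma$ of the items and may pay $c_A$ to select them. Local stability analysis gives the collapse boundary $c_A=mb\sigma(1-\sigma)$, and the authors conclude that quality requires adequate discriminability and sufficient incentives. Their selective consumers, however, never make a mistake. This leaves open how much discriminability is adequate, and whether stronger incentives or cheaper search can make up for a lack of it.

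Related work treats parts of this question. Costly attention to uncertain content appears in models of filtering and of false news [5, 6]. Selection of a fixed fraction of competitors by noisy performance is standard in the equilibrium theory of large contests [7, 8, 9], from which we take our selection rule. In price search, Hopkins and Seymour [10] showed that monopoly pricing is the only stable equilibrium when both sides learn. Instability of the other equilibria does not settle the long-run outcome, as Lahkar [11] showed by finding a limit cycle under perturbed best responses. To prove that quality cannot last, one must also exclude attracting cycles and irregular motion, in arbitrary dimension.

We do this with a volume argument. Volume in logarithmic coordinates is a classical tool for replicator dynamics [12, 13]. Cheung and Piliouras [14] compared exponential growth of volume with polynomial growth of the reachable region, and deduced that discrete-time learning in zero-sum games approaches pure strategies from a dense set of initial states. We combine their comparison with an identity from the consumers' equation. The resulting criterion gives convergence from almost every initial state, and it applies even when volume contracts in part of the state space.

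For identical providers who are paid per view, with cues that have monotone likelihood ratios, we find a sharp threshold. Some choice of incentives and search cost sustains quality if and only if the audience's recognition rate exceeds the fraction of content it consumes. We then derive the full collapse boundary for logistic noise and show that a change in the shape of payments removes the obstruction.

## Results

### Attention economy model with noisy cues

Each of $m$ providers produces one item per period at a quality level $k\in\{0,\dots,K\}$, where $K\ge1$. Production costs satisfy $0=c_0<c_1<\dots<c_K$. Consumer benefits satisfy $b_0<\dots<b_K$, and we put $b=b_K-b_0$. Providers receive $r>0$ per view. As in [4], both rewards and production costs count as policy instruments, and we call $(r,c_1,\dots,c_K)$ an *incentive scheme*.

Each of $n$ consumers views a fraction $\sigma\in(0,1)$ of the items. A passive consumer picks them at random. An active consumer pays $c_A>0$, observes an independent cue for each item, and picks the items with the highest cues. The cue of a level-$k$ item has a positive continuous density $f_k$ on $\mathbb R$. Throughout, we assume that

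$$f_k/f_j \text{ is strictly increasing whenever } j<k .$$

Picking the highest cues is then optimal for every distribution of quality.

Let $x_k$ be the share of providers at level $k$, and let $y$ be the share of active consumers. Let $V(x)$ be the gross gain from being active, and let $V_{\max}=\max_xV(x)$. Both populations follow mean-field replicator dynamics, given in Eqs. (3)–(5) of Materials and Methods. The model of [4] is the limit of vanishing noise with $K=1$.

For $j<k$, the densities $f_j$ and $f_k$ cross at a single point $\theta_{jk}$. A cue above this point is evidence for level $k$ over level $j$. We define the *recognition rate* as

$$\rho=\max_{j<k}\int_{\theta_{jk}}^{\infty}f_k(\theta)\,d\theta . \tag{1}$$

With two levels, $\rho$ is the probability that a good item looks good.

For example, suppose the cue is $q_k+\varepsilon$, where $q_0<\dots<q_K$ and $\varepsilon$ has a positive, symmetric, strictly log-concave density with distribution function $N$. We call this *symmetric noise*; it includes Gaussian and logistic noise. Then $\theta_{jk}=(q_j+q_k)/2$ and $\rho=N((q_K-q_0)/2)$. This is the accuracy with which a consumer classifies items of the best and worst levels.

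For asymmetric cues, $\rho$ can be small. Take $K=1$, a Gaussian $f_0$, and $f_1=(1-\delta)f_0+\delta f_0(\cdot-d)$, so that good work stands out only occasionally. Then $\rho\to\delta$ as $d\to\infty$.

A solution *collapses* if $x_0\to1$ and $y\to0$. We distinguish two mutually exclusive outcomes.

- *Collapse is generic* if the interior initial states that collapse form an open set of full Lebesgue measure.
- *Quality is sustained* if there is a linearly stable equilibrium other than collapse. Such an equilibrium has active consumers and at least two quality levels (Supplementary Section C), and it attracts an open set of initial states.

### The discriminability threshold

**Theorem 1.** *Fix any number of levels, any benefits, and any cue densities satisfying the assumptions above.*

*(a) If $\sigma\ge\rho$, collapse is generic for every incentive scheme and every $c_A>0$. This remains true if $r,c_1,\dots,c_K$ are prescribed continuous functions of time, bounded above and bounded away from zero.*

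*(b) If $\sigma<\rho$, some incentive scheme sustains quality for all sufficiently small $c_A>0$. For $K=1$, the cost $c_1$ may be arbitrary and only $r$ need be chosen.*

Part (a) holds even when high-quality equilibria exist. Whenever $V(x)>c_A$, production costs can be chosen to equalize all provider payoffs at $(x,1)$, which is then a Nash equilibrium. If $\sigma\ge\rho$, almost no trajectory converges to it or keeps cycling around it.

The intuition concerns the items at the margin of attention. When providers improve, consumers raise their cutoff and the marginal items lose views. If these losses fall mainly on good items, the advantage of quality shrinks, which stabilizes a mixture of levels. When $\sigma\ge\rho$, consumers must fill their attention with items that look poor, and the losses fall mainly on poor items. Changes in quality then reinforce themselves. They push providers toward a uniform level, at which search is useless.

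### The exact collapse boundary

When $\sigma<\rho$, it remains to find how cheap search must be.

**Theorem 2.** *Suppose the cue is $q_k+\varepsilon$ with standard logistic noise $\varepsilon$. For any number of levels, define*

$$
c^*=mb\times
\begin{cases}
\sigma(1-\sigma)(2\rho-1), & \sigma\le \tfrac12,\\[4pt]
\dfrac{(\rho-\sigma)(\rho+\sigma-1)}{2\rho-1}, & \tfrac12<\sigma<\rho,\\[8pt]
0, & \sigma\ge\rho .
\end{cases}
\tag{2}
$$

*If $c_A>c^*$, collapse is generic for every incentive scheme. If $c_A<c^*$, some incentive scheme sustains quality. Moreover, $V_{\max}=mb\sigma(1-\sigma)(2\rho-1)$ for every $\sigma$.*

As $\rho\to1$, Eq. (2) becomes the boundary $mb\sigma(1-\sigma)$ of [4]. Noise breaks the symmetry of that boundary between scarce and abundant attention. For instance, with $\rho=0.7$, audiences with $\sigma=0.3$ and $\sigma=0.7$ have the same maximal gain from search, $0.084\,mb$. The first can sustain quality at any lower search cost. The second cannot sustain it at any positive search cost.

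For stable equilibria, the middle line of Eq. (2) holds well beyond logistic noise.

**Proposition 3.** *For any symmetric noise and $\tfrac12\le\sigma<\rho$, some incentive scheme sustains quality if and only if*

$$c_A<mb\,\frac{(\rho-\sigma)(\rho+\sigma-1)}{2\rho-1}.$$

### Payment design and policy implications

A platform can change the shape of its payments without observing quality. Suppose an item with $\nu$ views earns $P(\nu)$, where $P$ is Lipschitz on $[0,n]$.

**Theorem 4.** *Fix any production costs, benefits and cue densities satisfying the assumptions above.*

*(a) If $c_A>V_{\max}$, every interior solution collapses, for every $P$.*

*(b) If $c_A<V_{\max}$, some threshold schedule $P(\nu)=r\max(\nu-\nu_0,0)$ sustains quality, even when $\sigma\ge\rho$.*

*(c) Suppose $P$ is concave and continuously differentiable, with $P'>0$. Then collapse is generic if $\sigma\ge\rho$, and also if the noise is logistic and $c_A>c^*$.*

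Table 1 summarizes the logistic case. In the middle regime, no rate per view can sustain quality, but a monetization threshold can.

**Table 1.** Regimes under logistic noise.

| Search cost | Payment per view | Threshold payment |
|---|---|---|
| $c_A<c^*$ | Some scheme sustains quality | Some schedule sustains quality |
| $c^*<c_A<V_{\max}$ | Generic collapse under every scheme | Some schedule sustains quality |
| $c_A>V_{\max}$ | Every interior solution collapses | Every interior solution collapses |

### A consequence for price search

The method also applies to the market of Burdett and Judd [3]. Sellers with zero production cost choose among prices $p_0>p_1>\dots>p_K>0$, where $p_0$ is the buyers' reservation price. A passive buyer visits one random seller. An active buyer pays $c_A>0$ to visit two and buys from the cheaper, splitting ties equally.

**Theorem 5.** *Suppose both sides of this market follow replicator dynamics. For every finite price grid and every $c_A>0$, an open set of initial states of full measure converges to the state in which all sellers charge $p_0$ and no buyer compares prices.*

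For these dynamics, this strengthens the conclusion that Diamond's monopoly outcome [1] is the only stable equilibrium [10] to convergence from almost every initial state.

## Discussion

Under payment per view, the requirement of adequate discriminability in [4] has an exact form, $\rho>\sigma$. The condition does not involve rewards, costs, benefits or market size. For symmetric noise it compares two measurable quantities: accuracy in a classification task, and the fraction of available items consumed.

The results separate policies that would otherwise look interchangeable. When $\sigma\ge\rho$, raising the rate per view, reducing production costs and making search cheaper all fail, so long as those costs remain positive. Improving the cues or reducing the fraction consumed can restore $\rho>\sigma$. A monetization threshold works differently. It makes the income of poor items insensitive to the cutoff, which removes the self-reinforcing feedback.

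The scope of the results is limited in several ways. Sustained quality is a local property, because collapse is always locally stable. For $K\ge2$, the positive parts of Theorems 1 and 2 and Proposition 3 choose production costs as well as the reward; Theorem 4(b) does not. For symmetric noise $\rho>1/2$, so Theorem 1(a) concerns audiences that consume most of what they are offered. With small $\sigma$, it concerns cues that reveal good work only rarely.

We have not treated unequal costs among providers, mutation, finite-population noise, or rewards that react to the current state. Theorem 2 makes no global claim at $c_A=c^*>0$. Whether the boundary of Proposition 3 also governs generic collapse for Gaussian noise remains open.

## Materials and Methods

### Replicator formulation

Let $\Sigma$ be the simplex of provider shares, with vertices $e_0,\dots,e_K$. Put $S_k(\theta)=\int_\theta^\infty f_k$. An active consumer views the items whose cues exceed the cutoff $\theta=\theta(x)$ defined by

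$$\sum_k x_kS_k(\theta)=\sigma . \tag{3}$$

She views a level-$k$ item with probability $v_k=S_k(\theta(x))$. Write $w_k=v_k-\sigma$, so that $\sum_kx_kw_k=0$. The item receives $\nu_k=n(\sigma+yw_k)$ views. Provider payoffs and the gain from search are

$$\pi_k=P(\nu_k)-c_k,\qquad V(x)=m\sum_kx_kw_kb_k, \tag{4}$$

with $P(\nu)=r\nu$ unless stated otherwise. The dynamics are

$$\dot x_k=x_k\Big(\pi_k-\sum_jx_j\pi_j\Big),\qquad \dot y=y(1-y)\big(V(x)-c_A\big). \tag{5}$$

### Volume expansion

In the interior, set $u_k=\log(x_k/x_0)$ for $k\ge1$ and $z=\log(y/(1-y))$. Eq. (5) becomes

$$\dot u_k=\pi_k-\pi_0,\qquad \dot z=V-c_A . \tag{6}$$

For $k=0,\dots,K$, define $\partial_k=\sum_jx_j(\delta_{jk}-x_k)\,\partial/\partial x_j$. Then $\partial_k=\partial/\partial u_k$ for $k\ge1$, and $\sum_{k=0}^K\partial_k=0$. Since $V$ does not depend on $z$, the divergence of Eq. (6) is

$$\operatorname{div}=\sum_{k=1}^K\partial_k(\pi_k-\pi_0)=\sum_{k=0}^K\partial_k\pi_k . \tag{7}$$

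The following criterion holds for general payoffs.

**Lemma 6 (collapse criterion).** *Consider Eq. (5) with $c_A>0$, with any $V\in C^1(\Sigma)$ such that $V(e_0)=0$, and with any bounded payoffs $\pi_k(x,y,t)$ that are continuous together with their first derivatives in $(x,y)$. Suppose there are constants $M,\gamma,\lambda>0$ and $\hat c<c_A$ such that, at all states and times,*

1. *$\pi_k-\pi_0\le My-\gamma$ for every $k\ge1$;*
2. *$\operatorname{div}\ge\lambda\,y\,(V-\hat c)$.*

*Then collapse is generic.*

All proofs are given in the Supplementary Materials.

## References

1. P. A. Diamond. A model of price adjustment. *Journal of Economic Theory* 3, 156–168 (1971).
2. S. J. Grossman and J. E. Stiglitz. On the impossibility of informationally efficient markets. *American Economic Review* 70, 393–408 (1980).
3. K. Burdett and K. L. Judd. Equilibrium price dispersion. *Econometrica* 51, 955–969 (1983).
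4. M. Chujyo, I. Okada, H. Yamamoto, D. Lim and F. Toriumi. An attention economy model of co-evolution between content quality and audience selectivity. arXiv:2602.06437 (2026).
5. I. Ball, J. Bono, J. Grana, N. Immorlica, B. Lucier and A. Slivkins. Content filtering with inattentive information consumers. arXiv:2205.14060 (2022).
6. T. Danenberg and D. Fudenberg. Endogenous attention and the spread of false news. arXiv:2406.11024 (2024).
7. J. Morgan, D. Sisak and F. Várdy. The ponds dilemma. *Economic Journal* 128 (2018).
8. J. Adda and M. Ottaviani. Grantmaking, grading on a curve, and the paradox of relative evaluation in nonmarkets. *Quarterly Journal of Economics* 139 (2024).
9. Y. Azrieli and C. P. Chambers. Success functions in large contests. arXiv:2403.07152 (2024).
10. E. Hopkins and R. M. Seymour. The stability of price dispersion under seller and consumer learning. *International Economic Review* 43, 1157–1190 (2002).
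11. R. Lahkar. The dynamic instability of dispersed price equilibria. *Journal of Economic Theory* 146, 1796–1827 (2011).
12. I. Eshel and E. Akin. Coevolutionary instability of mixed Nash solutions. *Journal of Mathematical Biology* 18, 123–133 (1983).
13. J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press (1998).
14. Y. K. Cheung and G. Piliouras. Chaos, extremism and optimism: volume analysis of learning in games. arXiv:2005.13996 (2020).

## Supplementary Materials

### A. Basic Properties of the Model

For $j<k$, the function $S_k-S_j$ vanishes at $\pm\infty$. Its derivative $f_j-f_k$ is positive below $\theta_{jk}$ and negative above. It is therefore positive everywhere and maximal at $\theta_{jk}$. In particular, $v_0<\dots<v_K$.

Put $F=\sum_kx_kf_k(\theta(x))>0$. By the implicit function theorem, $\theta(x)$ is continuously differentiable on $\Sigma$. Applying $\partial_k$ to Eq. (3) gives $\partial_k\theta=x_kw_k/F$. Hence

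$$\partial_kv_k=-\frac{x_kf_k(\theta)w_k}{F},\qquad \Delta(x):=\sum_k\partial_kv_k=-\frac1F\sum_kx_kf_k(\theta)w_k . \tag{S1}$$

The function $\Delta$ is continuous on $\Sigma$. Under payment per view, Eq. (7) gives

$$\operatorname{div}=rny\,\Delta(x). \tag{S2}$$

Regard $w$ as a random variable equal to $w_k$ with probability $x_k$, and write $w^\pm=\max(\pm w,0)$. Since $Ew=0$, we may define

$$g=Ew^+=Ew^-,\qquad \alpha_0=\sigma-v_0\ge0,\qquad \beta_0=v_K-\sigma\ge0 .$$

At a vertex, $g=V=\Delta=0$. At every other state, $g>0$.

On $[-\alpha_0,\beta_0]$ we have $w^+\le\beta_0(w+\alpha_0)/(\alpha_0+\beta_0)$. Together with $b_0\le b_k\le b_K$, this gives

$$V\le mb\,g,\qquad g\le\bar g:=\frac{\alpha_0\beta_0}{\alpha_0+\beta_0}. \tag{S3}$$

If $S_j(\theta)<\sigma<S_k(\theta)$, exactly one state with support $\{j,k\}$ has cutoff $\theta$. We denote it by $x^{jk}(\theta)$. At this state, $V=m(b_k-b_j)g>0$.

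Both inequalities in (S3) are equalities at $x^{0K}(\theta)$, and $\bar g$ depends only on $\theta$. Thus $V_{\max}$ is attained at some $x^{0K}(\theta)$.

### B. Proof of the Collapse Criterion

The vector field (6) is bounded in each coordinate by some constant $B$. Its solutions therefore exist for all $t\ge0$. The time-$t$ map $\Phi_t$ is injective and continuously differentiable. By Liouville's formula, its Jacobian determinant is $\exp\int_0^t\operatorname{div}$.

Put $Y(t)=\int_0^ty$ and $\mu=\lambda(c_A-\hat c)>0$. The consumers' equation gives

$$\frac{d}{dt}\big[-\log(1-y)\big]=y(V-c_A).$$

Condition 2 now implies

$$\int_0^t\operatorname{div}\ \ge\ \mu Y(t)+\lambda\log\frac{1-y(0)}{1-y(t)}\ \ge\ \mu Y(t)+\lambda\log(1-y(0)).$$

Let $Q=[-L,L]^{K+1}$ be a cube of initial values $(u,z)$. On $Q$ we have $1-y(0)\ge(1+e^L)^{-1}$. The image $\Phi_t(Q)$ lies in a cube of side $2L+2Bt$. By the change of variables formula,

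$$\int_Qe^{\mu Y(t)}\,du\,dz\ \le\ (1+e^L)^\lambda\operatorname{vol}\Phi_t(Q)\ \le\ (1+e^L)^\lambda(2L+2Bt)^{K+1}. \tag{S4}$$

Set $\epsilon=\gamma/(2M)$. For each integer $i\ge1$, Markov's inequality and (S4) bound the volume of the subset of $Q$ on which $Y(i)>\epsilon i$ by a constant times $i^{K+1}e^{-\mu\epsilon i}$. These bounds are summable. By the Borel–Cantelli lemma and $y\le1$, almost every point of $Q$ satisfies $Y(t)\le\epsilon t+1$ for all large $t$.

For such a point, condition 1 gives

$$u_k(t)\le u_k(0)+MY(t)-\gamma t\longrightarrow-\infty\qquad(k\ge1).$$

Thus $x\to e_0$. Consequently $\dot z\to-c_A$, and $y\to0$. Since $L$ is arbitrary and the coordinate change preserves null sets, almost every interior solution collapses.

To prove openness, choose $\delta\in(0,\epsilon)$ such that $V<c_A/2$ whenever $x_0>1-\delta$. In the region $\{x_0>1-\delta,\ y<\delta\}$ we have $\dot u_k\le-\gamma/2$ and $\dot z\le-c_A/2$ at all times. The region is therefore forward invariant, and a solution collapses if and only if it enters the region. By continuous dependence, this is an open condition on the initial state. ∎

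For the payoffs (4), condition 1 always holds, with $\gamma=c_1$ and any positive $M\ge n\operatorname{Lip}(P)$.

**Proof of Theorem 4(a).** If $c_A>V_{\max}$, then $\dot z\le V_{\max}-c_A<0$, so $y\to0$. Hence $\dot u_k\to-c_k<0$ for $k\ge1$, and $x\to e_0$. ∎

### C. Stable Equilibria

**Lemma 7.** *Let $x^*=x^{jk}(\theta)$ with $j<k$, and let $c_A<V(x^*)$.*

*(a) Suppose that at $(x^*,1)$ levels $j$ and $k$ earn equal payoffs and all other levels earn strictly less. Suppose also that $P$ is continuously differentiable near each $nv_i$, and that*

$$P'(nv_k)f_k(\theta)>P'(nv_j)f_j(\theta).$$

*Then $(x^*,1)$ is a linearly stable equilibrium.*

*(b) If $\theta>\theta_{jk}$, these conditions hold under payment per view for some incentive scheme. If $K=1$, only $r$ need be chosen.*

*Proof.* (a) Use the coordinates $x_i$ for $i\notin\{j,k\}$, then $1-y$, then $x_k$. The Jacobian is triangular. Its diagonal entries in the first two groups are $\pi_i-\pi_k<0$ and $c_A-V(x^*)<0$. Along the edge with support $\{j,k\}$, Eq. (3) gives $d\theta/dx_k=(v_k-v_j)/F$. The last diagonal entry is therefore

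$$n\,x_j^*x_k^*\,\big[P'(nv_j)f_j(\theta)-P'(nv_k)f_k(\theta)\big]\,\frac{v_k-v_j}{F}<0 .$$

(b) Since $\theta>\theta_{jk}$, we have $f_k(\theta)>f_j(\theta)$. Let $\chi_i=0$ for $i\in\{j,k\}$ and $\chi_i=1$ otherwise. Take any $r>0$ and set

$$c_i=rn\big(v_i(x^*)-v_0(x^*)\big)+\epsilon(\chi_i-\chi_0).$$

Then $c_0=0$, and the costs are strictly increasing for small $\epsilon>0$. At $(x^*,1)$ we have $\pi_i=\text{const}-\epsilon\chi_i$, as required. For $K=1$, the only requirement is $c_1=rn(v_1-v_0)$, which can be solved for $r$. ∎

**Lemma 8.** *At a linearly stable equilibrium other than collapse, $y>0$, $V(x)\ge c_A$, and $x$ is not a vertex. Under payment per view, also $\Delta(x)<0$.*

*Proof.* On the invariant face $y=0$, level 0 earns strictly more than every other level. Only $(e_0,0)$ can be stable there, so $y>0$. If $y<1$, then $V=c_A$. If $y=1$, stability requires $V>c_A$. In either case $V>0$, so $x$ is not a vertex.

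Now restrict the dynamics to the invariant face that contains the equilibrium in its relative interior. This face has positive dimension, and the trace of the linearization on it is negative. The trace at an equilibrium does not depend on the coordinates. By the computation of (S2), applied to the levels in the support of $x$, it equals $rny\Delta(x)$. ∎

### D. Proof of Theorem 1

**Part (a).** Expanding the double sum below and using (S1) gives

$$gF\Delta=\sum_{j,k}x_jx_k\,w_j^-w_k^+\,\big(f_j(\theta)-f_k(\theta)\big). \tag{S5}$$

Consider a pair with $w_j<0<w_k$. Then $j<k$, and

$$S_k(\theta)>\sigma\ge\rho\ge S_k(\theta_{jk}).$$

Hence $\theta<\theta_{jk}$, and so $f_j(\theta)>f_k(\theta)$. Every term in (S5) is nonnegative, and some term is positive unless $x$ is a vertex. Thus $\Delta\ge0$ on $\Sigma$, with equality only at the vertices.

The compact set $\{V\ge c_A/2\}$ contains no vertex, so $\Delta\ge\delta$ on it for some $\delta>0$. It follows that

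$$\Delta\ge\frac{\delta}{V_{\max}}\Big(V-\frac{c_A}{2}\Big)\quad\text{on all of }\Sigma. \tag{S6}$$

Since $\Delta\ge0$, Eq. (S2) gives $\operatorname{div}\ge(\inf_t r)\,ny\Delta$. So condition 2 of Lemma 6 holds with $\hat c=c_A/2$. Condition 1 holds with $M=n\sup_tr$ and $\gamma=\inf_tc_1$. Collapse is therefore generic.

**Part (b).** Choose $j<k$ with $S_k(\theta_{jk})>\sigma$, and let $\theta'$ solve $S_k(\theta')=\sigma$. Then $\theta'>\theta_{jk}$ and $S_j(\theta')<\sigma$. Any $\theta$ slightly below $\theta'$ satisfies both $\theta>\theta_{jk}$ and $S_j(\theta)<\sigma<S_k(\theta)$. Lemma 7 gives a scheme that sustains quality for every $c_A<V(x^{jk}(\theta))$. ∎

### E. Proof of Theorem 2

Put

$$J=2\rho-1,\qquad \tau=2\sigma-1,\qquad s=\sigma(1-\sigma)=\frac{1-\tau^2}{4},\qquad g^*=\frac{J^2-\tau^2}{4J}.$$

The first two lines of Eq. (2) give $c^*=mbJs$ and $c^*=mbg^*$, respectively.

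#### E.1 The gain from search

For logistic noise, $2S_k(\theta)-1=\tanh((q_k-\theta)/2)$ and $J=\tanh((q_K-q_0)/4)$. Set $\xi=\tanh((\theta_{0K}-\theta)/2)$. The addition formula for $\tanh$ gives

$$2v_K-1=\frac{\xi+J}{1+\xi J},\qquad 2v_0-1=\frac{\xi-J}{1-\xi J}.$$

Therefore

$$\alpha_0+\beta_0=\frac{J(1-\xi^2)}{1-\xi^2J^2}\le J,\qquad 4\alpha_0\beta_0=\frac{J^2(1-\tau\xi)^2-(\xi-\tau)^2}{1-\xi^2J^2}.$$

Using $(1-\tau\xi)^2=(1-\tau^2)(1-\xi^2)+(\xi-\tau)^2$, we obtain

$$\bar g=Js-\frac{(1-J^2)(\xi-\tau)^2}{4J(1-\xi^2)}. \tag{S7}$$

Every $\xi\in(-1,1)$ for which this expression is positive corresponds to a state $x^{0K}(\theta)$, at which $V=mb\bar g$. Taking $\xi=\tau$ shows that $V_{\max}=mbJs$.

Lemma 7(b) applies when $\xi<0$. The supremum of (S7) over $\xi<0$ is $Js$ if $\tau\le0$. If $0<\tau<J$, the expression tends to $g^*$ as $\xi\uparrow0$. So some scheme sustains quality whenever $c_A<c^*$.

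For $c_A>c^*$, the case $\sigma\le1/2$ follows from Theorem 4(a), and the case $\sigma\ge\rho$ follows from Theorem 1(a). It remains to treat $0<\tau<J$, where $\Delta$ takes both signs.

#### E.2 A moment inequality

We use a pointwise minorant, in the manner of the classical Chebyshev–Markov bounds.

**Lemma 9.** *Let $\alpha,\beta>0$ and $0\le T\le\alpha+2\beta$. Let $w\ge-\alpha$ be a bounded random variable with $Ew^+=Ew^-=\alpha\beta/(\alpha+\beta)$. Then*

$$E[w^3+Tw^2]\ge\alpha\beta(T+\beta-\alpha).$$

*Proof.* Put $C=\beta^2(2\beta+T)$ and

$$h(w)=w^3+Tw^2+C-(3\beta^2+2T\beta)\,w^+-\Big(T\alpha-\alpha^2+\frac C\alpha\Big)w^- .$$

For $w\ge0$,

$$h(w)=(w-\beta)^2(w+2\beta+T)\ge0.$$

For $0\le a\le\alpha$,

$$h(-a)=(\alpha-a)\Big[a(a+\alpha-T)+\frac C\alpha\Big].$$

The bracket is positive if $T\le\alpha$. If $\alpha<T\le\alpha+2\beta$, then $a(a+\alpha-T)\ge-(T-\alpha)^2/4\ge-\beta^2$, while $C/\alpha\ge\beta^2$. Hence $h\ge0$ on $[-\alpha,\infty)$, and $h$ vanishes at $-\alpha$ and $\beta$.

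Let $\tilde w$ be the mean-zero variable supported on $\{-\alpha,\beta\}$. It satisfies $E\tilde w^\pm=Ew^\pm$ and $Eh(\tilde w)=0\le Eh(w)$. Therefore

$$E[w^3+Tw^2]\ge E[\tilde w^3+T\tilde w^2]=\alpha\beta(\beta-\alpha)+T\alpha\beta. \qquad\blacksquare$$

#### E.3 A lower bound on volume expansion

**Lemma 10.** *Suppose the noise is logistic and $0<\tau<J$. Put $D=s-Jg^*=(1-J^2)/4$. At every $x\in\Sigma$,*

$$\Delta\ge\kappa:=\frac{2J^2g^*}{\tau D}\,(g-g^*). \tag{S8}$$

*Proof.* If $g=0$, then $\Delta=0>\kappa$. Assume from now on that $g>0$.

For logistic noise, $f_k(\theta)=v_k(1-v_k)=s-\tau w_k-w_k^2$. Write $M_i=Ew^i$. Eq. (S1) becomes

$$\Delta=\frac{\tau M_2+M_3}{s-M_2},\qquad s-M_2=F>0. \tag{S9}$$

Since $\beta_0\le J-\alpha_0$, Eq. (S3) gives $Jg\le\alpha_0(J-\alpha_0)$. The equation $a(J-a)=Jg$ thus has roots $0<\beta_1\le\alpha_1$, and $\alpha_0$ lies between them. In particular,

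$$w\ge-\alpha_1,\qquad \alpha_1+\beta_1=J,\qquad \alpha_1\beta_1=Jg .$$

Put $\eta=\tau+\beta_1-\alpha_1$. Then

$$4J(g-g^*)=\tau^2-(\alpha_1-\beta_1)^2=\eta(2\tau-\eta).$$

Since $2\tau-\eta=\tau+\alpha_1-\beta_1>0$, the numbers $\eta$ and $g-g^*$ have the same sign. The identity also gives $2J(g-g^*)\le\tau\eta$. These two facts yield

$$\kappa D\le Jg^*\eta\le Jg\eta . \tag{S10}$$

*Case 1: $g\le g^*$.* Since $\tau<J=\alpha_1+\beta_1$, Lemma 9 applies with $(\alpha,\beta,T)=(\alpha_1,\beta_1,\tau)$. With (S10), it gives

$$\tau M_2+M_3\ge Jg\eta\ge\kappa D .$$

From $w^2\le\beta_0w^++\alpha_0w^-$ we get $M_2\le Jg\le Jg^*$, and hence $s-M_2\ge D$. Since $\kappa\le0$, it follows that $\kappa D\ge\kappa(s-M_2)$. Eq. (S9) now gives $\Delta\ge\kappa$.

*Case 2: $g>g^*$.* By (S3) and (S7), $g-g^*\le Js-g^*=D\tau^2/J$. Hence

$$0<\kappa\le2Jg^*\tau\le2g .$$

Set

$$\alpha=\max(\alpha_1,\tau),\qquad \beta=\frac{g\alpha}{\alpha-g},\qquad T=\tau+\kappa .$$

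We have $\alpha\ge\alpha_1\ge J/2\ge2g$. Thus $\beta>g$, $\alpha\beta/(\alpha+\beta)=g$, and $T\le\alpha+2\beta$.

The function $a\mapsto ga^2/(a-g)$ is increasing for $a\ge2g$. Therefore $\alpha\beta\ge\alpha_1\beta_1=Jg>Jg^*$. Lemma 9 gives

$$(\tau+\kappa)M_2+M_3\ \ge\ \alpha\beta(\tau+\beta-\alpha)+\kappa Jg^* . \tag{S11}$$

If $\alpha=\alpha_1$, the first term on the right equals $Jg\eta$, which is at least $\kappa D$ by (S10). If $\alpha=\tau$, it equals

$$\frac{(\alpha\beta)^2}{\tau}\ \ge\ \frac{J^2g^2}{\tau}\ \ge\ \frac{2J^2g^*(g-g^*)}{\tau}=\kappa D,$$

where we used $g^2\ge4g^*(g-g^*)$. In both cases, the right side of (S11) is at least $\kappa(D+Jg^*)=\kappa s$. By (S9), this means $\Delta\ge\kappa$. ∎

Combining (S8) with $V\le mbg$ gives

$$\Delta\ \ge\ \frac{2J^2g^*}{\tau D\,mb}\,(V-c^*). \tag{S12}$$

By (S2), condition 2 of Lemma 6 holds with $\hat c=c^*$. Collapse is therefore generic whenever $c_A>c^*$. This completes the proof of Theorem 2. ∎

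### F. Proof of Proposition 3

Define $J$, $\tau$ and $g^*$ as in Section E, so that $0\le\tau<J$. At $\theta=\theta_{0K}$ we have $v_K=\rho$, $v_0=1-\rho$ and $\bar g=g^*$. If $c_A<mbg^*$, apply Lemma 7(b) to $x^{0K}(\theta)$, with $\theta$ slightly above $\theta_{0K}$.

For the converse, by Lemma 8 and (S3), it suffices to show that $\Delta(x)<0$ implies $g<g^*$.

Let $f$ be the noise density and put $I=f\circ N^{-1}$. Then $f_k(\theta)=I(v_k)$. The function $I$ is symmetric about $1/2$. It is also concave, because it is locally Lipschitz and its almost-everywhere derivative $(\log f)'\circ N^{-1}$ is decreasing.

Let $E_\pm$ denote expectation with weights $x_kw_k^\pm/g$, and put $\beta'=E_+w\in(0,\beta_0]$. By (S1), $\Delta<0$ means $E_-I(v)<E_+I(v)$. Concavity then gives

$$\min\{I(v_0),I(\sigma)\}\le E_-I(v)<E_+I(v)\le I(\sigma+\beta').$$

On the interval $[1-\sigma-\beta',\sigma+\beta']$ we have $I\ge I(\sigma+\beta')$. This interval contains $\sigma$, so it cannot contain $v_0$. Since $v_0<\sigma$, we obtain $v_0<1-\sigma-\beta'$, which is equivalent to $\alpha_0-\beta'>\tau$.

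Next, Jensen's inequality gives

$$1\ge\sum_{k:\,w_k\ne0}x_k=g\,E_+\frac1w+g\,E_-\frac1{|w|}\ge\frac g{\beta'}+\frac g{\alpha_0}.$$

Put $G=\alpha_0+\beta'$. Since $S_K-S_0$ is maximal at $\theta_{0K}$, we have $G\le v_K-v_0\le J$. Therefore

$$g\le\frac{\alpha_0\beta'}{G}=\frac14\Big(G-\frac{(\alpha_0-\beta')^2}{G}\Big)<\frac14\Big(J-\frac{\tau^2}{J}\Big)=g^* . \qquad\blacksquare$$

### G. Proof of Theorem 4

Part (a) was proved in Section B.

**Part (b).** By Section A, $V_{\max}$ is attained at a state $x^*=x^{0K}(\theta)$. With the $v_i$ evaluated there, choose

$$\nu_0\in(nv_{K-1},\,nv_K),\qquad r=\frac{c_K}{nv_K-\nu_0}.$$

At $(x^*,1)$, levels $0$ and $K$ earn zero, and every other level $i$ earns $-c_i<0$. The schedule is smooth near each $nv_i$, with $P'(nv_0)=0$ and $P'(nv_K)=r$. Lemma 7(a) applies.

**Part (c).** Concavity gives $P'(\nu_k)w_k\le P'(n\sigma)w_k$ for either sign of $w_k$. By (7) and (S1),

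$$\operatorname{div}=-\frac{ny}{F}\sum_kx_kf_k(\theta)P'(\nu_k)w_k\ \ge\ nP'(n\sigma)\,y\,\Delta .$$

If $\sigma\ge\rho$, combine this with (S6) and apply Lemma 6. For logistic noise with $1/2<\sigma<\rho$, use (S12) instead. For logistic noise with $\sigma\le1/2$, we have $c^*=V_{\max}$, and part (a) applies. ∎

### H. Proof of Theorem 5

Let $x_k$ be the share of sellers charging $p_k$, and let there be one unit of buyers per seller. A seller at $p_k$ serves $1-y$ passive buyers and $2y\big(\sum_{j<k}x_j+x_k/2\big)$ active buyers. Her payoff and a buyer's expected saving from a second visit are therefore

$$\pi_k=p_k\Big[1+y\sum_j\operatorname{sgn}(k-j)\,x_j\Big],\qquad V(x)=\sum_{j<k}x_jx_k(p_j-p_k).$$

We have $V(e_0)=0$. For $k\ge1$ we also have $\pi_k-\pi_0\le2p_0y-(p_0-p_1)$, which is condition 1 of Lemma 6. Since $\partial_kx_j=-x_jx_k$ for $j\ne k$, Eq. (7) gives

$$\operatorname{div}=-y\sum_{j,k}p_k\operatorname{sgn}(k-j)\,x_jx_k=yV(x).$$

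Condition 2 holds with $\lambda=1$ and $\hat c=0$. By Lemma 6, an open set of initial states of full measure converges to $(e_0,0)$, where all sellers charge $p_0$ and no buyer compares prices. ∎
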